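# LOSS NETWORKS WITH ROUTING: THE FIXED POINT CAN FAIL FOR EVERY NONEXPONENTIAL DWELL TIME DENSITY

Claude

*Autonomous unpublished manuscript*

In a loss network with routing, customers move among nodes of finite capacity and are lost when they reach a full node. Antunes, Fricker, Robert and Tibi proved that such a network has a unique equilibrium point in Kelly's limiting regime. The equations for this point involve only the means of the dwell times. This paper shows that they can give the wrong stationary behavior for every nonexponential distribution with a density and a finite mean. For each such distribution there is a ring network with two classes, whose dwell times have this distribution up to a class-dependent scale, and whose rescaled stationary occupancy does not converge to the equilibrium point. With five classes, a node predicted to be free of blocking can be full with probability arbitrarily close to one.

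**1. Introduction.** Two properties make large uncontrolled loss networks with fixed routing tractable.

1. Their blocking probabilities depend on the holding times only through the means [4].
2. When arrival rates and capacities grow in proportion, these probabilities converge to limits given by a finite system of equations [8].

This paper asks whether these properties survive, at least asymptotically, when customers move. The model is that of Antunes, Fricker, Robert and Tibi [1], motivated by cellular networks. A call spends a *dwell time* in a cell, then ends or requests a channel in another cell. It is lost if that cell is full.

*The equilibrium point.* For exponential dwell times, [1] derives a fluid limit under Kelly's scaling and proves that it has exactly one equilibrium point. This point assigns an acceptance probability $\tau_j^*$ to each node $j$, and a remark in [1] interprets $1-\tau_j^*$ as the limiting stationary blocking probability.

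The time needed to cross a cell has no reason to be exponential. For other dwell time densities, however, the equilibrium equations are exactly the same, so their solution is still unique. It is natural to expect that it still gives the limiting blocking probabilities.

*Related work.* Approximations of blocking in cellular networks are studied in [11], and the effect of nonexponential dwell times is examined by simulation in [13]. Multiple equilibrium points are known to occur in controlled loss networks [3] and, under another scaling, in networks of mobile customers with unequal capacity requirements [2]. Here there is no admission control and the equilibrium point is unique.

The closest phenomenon is due to Rybko, Shlosman and Vladimirov [10]. They construct a mean-field network of exponential priority queues whose limiting dynamics oscillates from suitable initial states. That paper leaves open the limit of the invariant distributions, which is the kind of question treated here. Fluid limits of a single loss node with general service times are described in [12].

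*Results of the paper.* Let $g$ and $h$ be probability densities on $(0,\infty)$ with mean $1$, and assume that $g$ is not exponential. Up to scale factors, class 1 has dwell time density $g$ and all other classes have density $h$. One may take $h=g$, so that classes differ only in speed, routing and arrival rates. One may also take $h$ exponential, so that a single class departs from the assumptions of [1].

- Theorem 1 gives a ring with two classes whose rescaled stationary occupancy does not converge to the equilibrium point, even along a subsequence. Class 2 can be an arbitrarily small part of the load. For some $g$, including the Erlang density with three phases, class 1 need not move at all.
- Theorem 2 gives, for each $\alpha\in(0,1)$, a network with five classes and two special nodes. At one, the predicted blocking probability is $0$ and the true one is asymptotically at least $1-\alpha$. At the other, the prediction exceeds $1-\alpha$ and the true value tends to $0$.

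Thus no nonexponential density with finite mean, however close to exponential, makes the fixed point valid for all networks. The networks constructed depend on $g$ and $h$ and may be large. Distributions without a density are not considered, and nothing here contradicts [1] in the exponential case.

Section 2 defines the model and Section 3 gives the convergence results. Section 4 constructs an unstable equilibrium point, Section 5 studies the wave that it generates, and Section 6 proves the theorems. The main ingredients are:

- a characterization of the exponential density by the phase of its Laplace transform, given in the Appendix;
- a trapping region for the wave, obtained by averaging, as for a negative-resistance oscillator;
- a comparison of the costs of entering and leaving this region, in the manner of Freidlin and Wentzell [5].

The last two are needed because linear instability alone does not prevent invariant distributions from concentrating at a point.

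**2. The stochastic model.** The sets $I$ of nodes and $R$ of classes are finite. Node $j$ has capacity $\lfloor c_jN\rfloor$, with $c_j>0$, and can be visited by at least one class.

- *Arrivals.* Class $r$ customers arrive at node $j$ as a Poisson process of rate $\lambda_{j,r}N$.
- *Dwell times.* Those of class $r$ have density $f_r$, tail function $\bar F_r$ and finite mean $1/\gamma_r$. The class has *shape* $g$ if $f_r(u)=\gamma_rg(\gamma_ru)$.
- *Routing.* On leaving node $l$, a class $r$ customer requests node $j$ with probability $p_r(l,j)$, and exits with the remaining probability. The matrix $p_r$ has zero diagonal and spectral radius less than $1$.
- *Losses.* Each customer uses one unit of capacity. A customer who requests a full node is lost.

All these random elements are independent. With exponential $f_r$, this is the model of [1] in which calls end by being routed to the outside.

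Give each arriving customer the route and dwell times that it would have if never rejected. These *potential sojourns* form an $M/G/\infty$ queue with finite mean service time, which is empty at arbitrarily negative times. Running the network from these times defines its stationary regime. Let $X^N_{j,r}(t)$, $t\in\mathbb R$, be the number of class $r$ customers at node $j$. Let $\tau^N_j(t)$ be the indicator that node $j$ is not full at time $t-$. The *stationary blocking probability* is
$$B^N_j=\mathbb P(\tau^N_j(0)=0).$$

By Propositions 1 and 2 and Theorem 2 of [1], there is exactly one pair $(x^*,\tau^*)$, with $x^*\ge0$ and $\tau^*\in(0,1]^I$, such that
$$\gamma_rx^*_{j,r}=\tau^*_j\Big(\lambda_{j,r}+\gamma_r\sum_lx^*_{l,r}p_r(l,j)\Big),\qquad \sum_rx^*_{j,r}\le c_j,\tag{1}$$
with equality in the last relation whenever $\tau_j^*<1$. This pair is the *equilibrium point*.

*Notation.* The maximum norm of a vector is $|\cdot|$, and $\mathbb C_+=\{\operatorname{Re}s\ge0\}$. The Laplace transform $\hat f$ of a density with finite mean is continuously differentiable on $\mathbb C_+$, tends to $0$ at infinity, and satisfies $|\hat f(s)|<1$ for $s\ne0$. The constant $C$ may change from line to line.

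**3. Convergence results.** In this section the arrival rates may be changed by a bounded amount on a bounded time interval.

Let $\mathcal K$ be the set of measurable functions $\tau:\mathbb R\to[0,1]^I$, with the weak-$*$ topology of $L^\infty$. It is compact and metrizable, and the shifts $S_t\tau=\tau(t+\cdot)$ form a continuous flow. For $\tau\in\mathcal K$, define admission rates and occupancies by
$$a_{j,r}=\tau_j\Big(\lambda_{j,r}+\sum_lp_r(l,j)\,f_r*a_{l,r}\Big),\qquad x_{j,r}[\tau]=\bar F_r*a_{j,r}.\tag{2}$$
Iteration gives the unique bounded solution as a uniformly convergent sum over routes. It is nondecreasing in $\tau$ and depends only on the past of $\tau$.

Convolution with an integrable function turns bounded weak-$*$ convergence into locally uniform convergence. By induction along routes, $f_r*a_{j,r}$ and $x_{j,r}$ are therefore continuous functions of $\tau$ for locally uniform convergence.

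DEFINITION 1. Write $x_j=\sum_rx_{j,r}[\tau]$. The set $\mathcal F$ of *fluid paths* is the zero set of the continuous function
$$J(\tau)=\sum_j\int_{\mathbb R}e^{-|t|}\big[(x_j-c_j)^++(1-\tau_j)(c_j-x_j)^+\big]\,dt.$$

Along a fluid path, $x_j\le c_j$, and $\tau_j=1$ almost everywhere on $\{x_j<c_j\}$. For constant arrival rates, $\tau^*$ is the only constant fluid path.

A sequence of random variables $U_N$ is called *negligible* if, for each $\alpha>0$, there is $b>0$ such that $\mathbb P(|U_N|>\alpha)\le e^{-bN}$ for large $N$.

PROPOSITION 1. *For all $j$, $r$ and $T$, the sequence*
$$\sup_{|t|\le T}\big|X^N_{j,r}(t)/N-x_{j,r}[\tau^N](t)\big|$$
*is negligible. The constants do not depend on the capacities or on the other classes.*

PROOF. Consider the class $r$ customers whose potential sojourn meets $[-T,T]$ and who either arrived before $-L$ or have a route longer than $L$. Their number is Poisson with mean $N\alpha_L$, where $\alpha_L\to0$ as $L\to\infty$. The corresponding terms in (2) contribute at most $\alpha_L$. It is therefore enough to count the customers who arrive after $-L$ and have one given route $(j_0,\dots,j_m)$.

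Let $No_0(t)$ be their arrival rate. Put $f=f_r$, $a_k=\tau^N_{j_k}o_k$ and $o_{k+1}=f*a_k$. Let $O_k$ and $A_k$ be the point processes of their requests and admissions at stage $k$, with $O_{m+1}$ the final departures. Use the filtration in which routes are revealed on arrival and dwell times as they elapse. If $\Lambda_k$ is the stochastic intensity of $O_k$, then that of $A_k$ is $\tau^N_{j_k}\Lambda_k$.

We prove by induction that $\|\Lambda_k/N-o_k\|_{L^1[-L,T]}$ is negligible. This is trivial for $k=0$. If it holds for $k$, the exponential martingale inequality for counting processes shows that
$$\sup_{t\le T}\Big|\frac{O_k[-L,t]}N-\int_{-L}^to_k\Big|\quad\text{and}\quad\sup_{t\le T}\Big|\frac{A_k[-L,t]}N-\int_{-L}^ta_k\Big|\tag{3}$$
are negligible.

Let $t_1<t_2<\cdots$ be the points of $A_k$ and $T_1,T_2,\dots$ the corresponding dwell times, which are i.i.d. with density $f$. As in [7], the departure intensity is a sum of hazard rates:
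$$\Lambda_{k+1}(t)=\sum_l\xi_l(t-t_l),\qquad \xi_l(u)=\frac{f(u)}{\bar F_r(u)}\mathbf 1_{\{0<u\le T_l\}}.$$
Here $\mathbb E\xi_l=f$, and $\|\xi_l\|_1$ is a standard exponential variable. Put $\xi_l'=\xi_l-f$.

Outside an exponentially small event there are at most $CN$ points $t_l\le T$. Group their indices into consecutive blocks of length $\ell$. A complete block whose times span at most $\Delta$ contributes to $\|\sum_l\xi'_l(\cdot-t_l)\|_1$ at most
$$\Big\|\sum_l\xi_l'\Big\|_1+\sum_l\sup_{|v|\le\Delta}\|\xi'_l(\cdot-v)-\xi_l'\|_1,$$
where the sums are over the block. These bounds are i.i.d. and have an exponential moment.

Given $\alpha>0$, their mean is at most $\alpha\ell$ if $\ell$ is large and then $\Delta$ is small. For the first term, apply the law of large numbers for each $u$, with domination by $2f(u)$. For the second, use continuity of translations in $L^1$. By Cramér's bound, these blocks contribute at most $2\alpha CN$ outside an exponentially small event. There are at most $1+(T+L)/\Delta$ other blocks, and $\max_{l\le CN}\|\xi_l'\|_1/N$ is negligible.

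Hence $(\Lambda_{k+1}-f*A_k)/N$ is negligible in $L^1[-L,T]$. So is $f*A_k/N-f*a_k$: approximate $f$ in $L^1$ by a smooth function of compact support, integrate by parts and use (3). This completes the induction.

The number of customers at stage $k$ is $A_k[-L,t]-O_{k+1}[-L,t]$, and $\int_{-L}^t(a_k-o_{k+1})=\bar F_r*a_k(t)$. The result follows from (3). □

COROLLARY 1. *If $\mathcal C\subset\mathcal K$ is closed and disjoint from $\mathcal F$, then $\mathbb P(\tau^N\in\mathcal C)\le e^{-bN}$ for some $b>0$ and all large $N$.*

PROOF. The occupancy of node $j$ is at most $c_jN$, and exceeds $c_jN-1$ when the node is full. By Proposition 1, $J(\tau^N)$ is negligible. On the other hand, $J$ has a positive minimum on $\mathcal C$. □

In particular, for constant arrival rates, every limit in distribution of a subsequence of $(\tau^N)$ is a stationary random fluid path.

**4. An unstable equilibrium point.** From now on, $g$ and $h$ are densities with mean $1$, and $g$ is not exponential.

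4.1. *The ring.* Take $I=\mathbb Z/n\mathbb Z$ and two classes, of shapes $g$ and $h$, with $\gamma_1=1$ and $\gamma_2=\gamma$. Let $P_1,P_2$ be nonnegative circulant matrices with zero diagonal and row sums $\beta_1,\beta_2<1$. For $w>0$, put $w_1=1/(1+w)$ and $w_2=w/(1+w)$. For small $\varepsilon>0$, set
$$c_j=w_1+w_2/\gamma,\qquad\lambda_{j,r}=(1+\varepsilon)(1-\beta_r)w_r,\qquad p_r(l,j)=(1+\varepsilon)P_r(j,l).\tag{4}$$
The equilibrium point is $\tau_j^*=1/(1+\varepsilon)$, $x^*_{j,r}=w_r/\gamma_r$.

Let $\mu_{r,k}$ be the eigenvalue of $P_r$ on the vector $(e^{2\pi ikj/n})_j$. As will be seen in (11), the linear response of the occupancy to $\tau$ in the $k$th Fourier mode is governed by
$$K_k=K_{1,k}+K_{2,k},\qquad K_{r,k}(s)=w_r\,\frac{1-\hat f_r(s)}{s\,(1-\mu_{r,k}\hat f_r(s))}.$$
These functions do not depend on $\varepsilon$. Such quotients are extended by continuity at $s=0$.

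4.2. *Choice of the parameters.* Class 2 will consist of a few fast customers who drift around the ring and diffuse slowly. The drift selects a frequency at which class 1 amplifies fluctuations.

PROPOSITION 2 (A single unstable mode). *There are $w$, which may be arbitrarily small, $n$, $\gamma$, $P_1$, an integer $0<k_*<n/2$, and a continuous family of matrices $P_2$ indexed by $\kappa\in[\kappa_0,\kappa_c]$, with $\kappa_0<\kappa_c$, such that:*

1. *If $k\not\equiv\pm k_*\pmod n$, then $K_k$ has no zero in $\mathbb C_+$.*
2. *$K_{k_*}$ has exactly one zero $s_0=\eta+i\omega$ in $\mathbb C_+$. It depends continuously on $\kappa$ and satisfies $\omega>0$ and $\operatorname{Re}K_{k_*}'(s_0)>0$.*
3. *$\eta>0$ for $\kappa<\kappa_c$, and $\eta=0$ for $\kappa=\kappa_c$.*

*If $\int_0^\infty\sin(\omega_1u)g(u)\,du<0$ for some $\omega_1>0$, one can take $P_1=0$.*

PROOF. Put
$$Z(s,\mu)=\frac{s\,(1-\mu\hat g(s))}{1-\hat g(s)},\tag{5}$$
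so that $|Z|\le C(1+|s|)$ for $|\mu|\le1$. Take $\beta,\omega_0,\phi$ from Proposition A.1, and let $Z_k=Z(ik\omega_0,\beta e^{ik\phi})$ and $R_k=-\operatorname{Re}Z_k$. Then $R_0<0<R_1$, $R_{-k}=R_k$ and $|R_k|\le C(1+|k|)$.

Choose $\sigma\in(0,R_1)$, outside a countable set, so that the numbers $R_k-\sigma k^2$, $k\ge0$, are distinct. Their maximum $\kappa_*$ is positive and is attained at a single $k_*\ge1$. By Proposition A.1,
$$\operatorname{Re}(Z_{k_*}^2)<0.\tag{6}$$
Fix $\alpha\in(0,\kappa_*)$ with $R_k-\sigma k^2<\kappa_*-2\alpha$ for $k\ne\pm k_*$. All estimates below are uniform in $\kappa\in[\kappa_*-\alpha,\kappa_*+\alpha]$.

Take $n$ such that $n\phi/2\pi$ is an integer. Put $\ell=2\pi/n$, $\gamma=2w\sigma/\ell^2$, $d=\omega_0/(\gamma\ell)$, and
$$(P_1z)_j=\beta z_{j+n\phi/2\pi},\qquad (P_2z)_j=\Big(1-\frac{w\kappa}\gamma\Big)\Big(\frac{1+d}2z_{j+1}+\frac{1-d}2z_{j-1}\Big).$$
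Then $\mu_{1,k}=\beta e^{ik\phi}$ and $\mu_{2,k}=(1-w\kappa/\gamma)(\cos k\ell+id\sin k\ell)$. We let $w\to0$, with $n=n(w)$ large enough that $\gamma\ge1$ and $d\le1/2$.

With $q(z)=z\hat h(z)/(1-\hat h(z))$, define
$$Y_k(s)=\frac{w_2}{K_{2,k}(s)}=s+\gamma(1-\mu_{2,k})\,q(s/\gamma),\qquad\Delta_k(s)=Y_k(s)+wZ(s,\mu_{1,k}).$$
Neither $Y_k$ nor $Z(\cdot,\mu_{1,k})$ vanishes on $\mathbb C_+$, and $K_k=w_1\Delta_k/(Y_kZ)$. Thus $K_k$ and $\Delta_k$ have the same zeros.

*The zeros are bounded.* Suppose $\Delta_k(s)=0$ with $s\in\mathbb C_+$ and $|k|\le n/2$, and put $z=s/\gamma$. Multiplying the equation by $(1-\hat h(z))/z$ gives
$$\gamma\,|1-\mu_{2,k}\hat h(z)|\le Cw(1+|s|)\min(1,2/|z|).\tag{7}$$
In particular, $|1-\mu_{2,k}\hat h(z)|\le Cw$. As $w\to0$, this forces $z\to0$, then $\mu_{2,k}\to1$, and then $k\ell\to0$. For small $w$ it follows that
$$1-|\mu_{2,k}|\ge\tfrac12(1-d^2)\sin^2k\ell\ge(k\ell)^2/4,$$
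so (7) gives $k^2\le C(1+|s|)$. Since $q(z)\to1$, the equation also gives
$$|s|\le Cw(1+|s|)+C(w\kappa+w\sigma k^2+\omega_0|k|)\le Cw(1+|s|)+C\sqrt{1+|s|}.$$
Thus $|s|$ and $|k|$ are bounded independently of $w$ and $n$.

*Location of the zeros.* Fix $w$ and let $n\to\infty$. Then $\gamma(1-\mu_{2,k})\to-ik\omega_0+w(\kappa+\sigma k^2)$. Moreover $q(z)\to1$ and $zq'(z)\to0$ as $z\to0$, because $\hat h'(z)\to-1$. So if $n(w)$ is large enough, then for $s$ and $k$ in a fixed bounded range,
$$\Delta_k(s)=s-ik\omega_0+w\big(\kappa+\sigma k^2+Z(s,\mu_{1,k})\big)+O(w^2).\tag{8}$$
Also $\Delta_{k_*}'=1+O(w)$ on the convex set $\mathbb C_+\cap\{|s-ik_*\omega_0|\le\omega_0/2\}$, so $\Delta_{k_*}$ is injective there.

By (8), any zero satisfies $s=ik\omega_0+O(w)$, and hence
$$\operatorname{Re}s=w\,(R_k-\sigma k^2-\kappa+o(1)).$$
This proves assertion 1. It also shows that $\Delta_{k_*}$ has at most one zero in $\mathbb C_+$, and none when $\kappa=\kappa_*+\alpha$.

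For $\kappa=\kappa_0:=\kappa_*-\alpha$, the point $s_1=ik_*\omega_0-w(\kappa_0+\sigma k_*^2+Z_{k_*})$ has real part $w\alpha$. On the disc $|s-s_1|\le w\alpha/2$ one has $\Delta_{k_*}(s)=s-s_1+o(w)$. Rouché's theorem gives a zero with positive real part.

Having such a zero is an open condition on $\kappa$. Let $\kappa_c$ be the first value at which it fails. By compactness and uniqueness, the zero is continuous on $[\kappa_0,\kappa_c]$ and is purely imaginary at $\kappa_c$. Finally, $Y_{k_*}=-wZ$ at $s_0$, so
$$K'_{k_*}(s_0)=-\frac{w_1}w\big(Z_{k_*}^{-2}+o(1)\big),$$
which has positive real part by (6). □

**5. A persistent wave.** The family of Proposition 2 is now fixed. From here on, constants $C$ are uniform in $\kappa\in[\kappa_0,\kappa_c]$ and in small $\varepsilon$.

A small excess of arrivals will be needed. For $\zeta\in[0,\varepsilon]$, increase the arrival rate $\lambda_{0,1}$ by $(1+\varepsilon)\varepsilon\zeta w_1$ during $[0,\pi/\omega]$. Let $\mathcal F^\zeta$ be the corresponding set of fluid paths, so that $\mathcal F^0=\mathcal F$. Let $\chi_{j,r}(t)$ be the indicator of $\{j=0,\ r=1,\ 0\le t\le\pi/\omega\}$.

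5.1. *The amplitude.* For $\tau\in\mathcal K$, define functions with values in $\mathbb R^I$ by
$$\tau=\frac{1+\varepsilon\theta}{1+\varepsilon},\qquad a_r=w_r(1+\varepsilon z_r),\qquad c_j-x_j=\varepsilon y_j,$$
$$v_r=P_r(f_r*z_r),\qquad\rho_r=\varepsilon\theta v_r+\zeta\chi_r(1+\varepsilon\theta),\qquad\Theta=\sum_rw_r(f_r*z_r-v_r).$$
Products of vectors are taken node by node. All these functions, and $\dot y$, are bounded by $C/\varepsilon$. Put $\bar\rho=w_1\rho_1+w_2\rho_2$. Equations (2) and (4) give
$$z_r=\theta+v_r+\rho_r,\qquad y=-\sum_rw_r\bar F_r*z_r,\tag{9}$$
$$\dot y=\Theta-\theta-\bar\rho.\tag{10}$$
One always has $\theta_j\le1$. Along a fluid path, $y_j\ge0$, and $\theta_j=1$ where $y_j>0$. Relations involving $\theta$, $\rho$ or derivatives are understood almost everywhere.

Write $y^{(k)}=n^{-1}\sum_jy_je^{-2\pi ikj/n}$, and similarly for the other functions. Let $\mathcal W$ be the convolution algebra of finite complex measures on $[0,\infty)$ consisting of an atom at $0$ and a density. Its elements are identified with their Laplace transforms. Then (9) gives
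$$y^{(k)}=-K_k*\theta^{(k)}-\sum_rK_{r,k}*\rho_r^{(k)}.\tag{11}$$
We use the Paley–Wiener theorem [6, Chapter 2]: *an element of $\mathcal W$ whose transform has no zero on $\mathbb C_+\cup\{\infty\}$ is invertible in $\mathcal W$.*

Put $e_j=e^{2\pi ik_*j/n}$.

LEMMA 1. *There is a complex function $A(t)$, depending continuously on $(t,\tau)$ and only on the past of $\tau$, such that*
$$\dot A=s_0A-m*y^{(k_*)}+\sum_rm_r*\rho_r^{(k_*)},\tag{12}$$
*and such that $D_j:=\Theta_j-\operatorname{Re}(Ae_j)$ satisfies*
$$D=Q_1*\dot y+Q_2*y+Q_3*\rho.\tag{13}$$
*The kernels $m,m_r$ and the entries of the matrices $Q_l$ belong to $\mathcal W$, are continuous in $\kappa$, and do not depend on $\varepsilon$ or $\zeta$. The entries of $Q_1$ have no atom, $\operatorname{Re}m(s_0)>0$, and $m_1(s_0)\ne0$. If $\tau=\tau^*$ on $(-\infty,0]$, then $A=0$ there.*

PROOF. The functions $H_{r,k}=(1+s)K_{r,k}$ belong to $\mathcal W$, and $H_k=H_{1,k}+H_{2,k}$ equals $1$ at infinity. Put $\tilde\rho_k=\sum_rH_{r,k}*\rho_r^{(k)}$. Applying $1+d/dt$ to (11) gives
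$$H_k*\theta^{(k)}=-(\dot y^{(k)}+y^{(k)}+\tilde\rho_k).\tag{14}$$
For $k\not\equiv\pm k_*$, $H_k$ is invertible, so
$$\theta^{(k)}+\dot y^{(k)}=(1-H_k^{-1})*\dot y^{(k)}-H_k^{-1}*(y^{(k)}+\tilde\rho_k).\tag{15}$$

Now take $k=k_*$ and omit this index. The measure $\Pi$ with transform $sK(s)$ has a finite absolute first moment, as expansion of the denominators in geometric series shows. Its transform vanishes at $s_0$. Hence $sK(s)/(s-s_0)$ is the transform of
$$u\mapsto-\int_{(u,\infty)}e^{-s_0(v-u)}\,\Pi(dv),$$
which is integrable and depends continuously on $\kappa$ in $L^1$. Expanding $(1+s)^2/(s(s-s_0))$ in partial fractions shows that
$$M(s)=(1+s)^2K(s)/(s-s_0)$$
belongs to $\mathcal W$. It equals $1$ at infinity and has no zero, so it is invertible.

Let $U(t)=\int_0^\infty e^{-u}\theta(t-u)\,du$, so that $\theta=\dot U+U$. Then (14) reads
$$\dot U-s_0U=-M^{-1}*(\dot y+y+\tilde\rho).$$
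Define $A=2(1+s_0)(U+M^{-1}*y)$. It satisfies (12) with
$$m=2(1+s_0)^2M^{-1},\qquad m_r=-2(1+s_0)M^{-1}H_{r,k_*}.$$
Thus $m(s_0)=2/K'(s_0)$ and $m_1(s_0)=-2K_{1,k_*}(s_0)/K'(s_0)$. Moreover,
$$\theta+\dot y=A/2+(1-M^{-1})*\dot y-M^{-1}*\big((2+s_0)y+\tilde\rho\big).$$
The mode $-k_*$ is the complex conjugate of this one. Fourier inversion, (15) and (10) give (13). Continuity in $\kappa$ follows from continuity of inversion in $\mathcal W$. □

5.2. *A trapping region.* When $|A|$ exceeds $1$, the crest of the wave would require an acceptance probability above $1$. The node then has free capacity for a short time, and this damps the wave through the term $m*y^{(k_*)}$ in (12).

A constant $\nu_0\in(0,1]$ will be chosen below. For $\kappa<\kappa_c$, define $\delta>0$ and $\varepsilon$ by
$$\eta=\nu_0\delta^2,\qquad\varepsilon=\eta^3.$$
Both tend to $0$ as $\kappa\uparrow\kappa_c$. Choose $L\ge1/\delta$ so that the kernels $f_r,m,m_r,Q_l$ have total variation at most $\varepsilon^2$ on $[L,\infty)$. Truncating their convolutions with the functions above at $L$ then causes an error $O(\varepsilon)$.

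Let $\bar\beta<1$ bound $\beta_1$ and $\beta_2$ for all $\kappa$, and put $V=3/(1-\bar\beta)$. Consider the conditions
$$|A(t)|\le1+\delta,\qquad|D(t)|\le\delta/10,\qquad|y(t)|\le\delta^{5/4},\qquad|v(t)|\le V.\tag{16}$$
Their left-hand sides are continuous in $(t,\tau)$.

LEMMA 2. *There is $\nu_0$ such that the following holds for all $\kappa<\kappa_c$ close enough to $\kappa_c$. Let $\zeta\in[0,\varepsilon]$ and $\tau\in\mathcal F^\zeta$, and suppose that (16) holds on $[t_0-4L,t_0]$. Then:*

1. *All four inequalities (16) are strict at $t_0$.*
2. *$|A|$ varies by at most $1/100$ on $[t_0-1,t_0]$.*
3. *If $|A(t_0)|\le3/4$, then $y(t_0)=0$. If also $|A(t_0)|\ge1/4$, then $|A(t_0)|\ge|A(t_0-1)|+\eta/8$.*

PROOF. Only the bound $|\chi|\le1$ is used about $\chi$, so we may take $t_0=0$. The constants $C$ do not depend on $\nu_0$.

*Step 1: first bounds.* On $[-4L,0]$ one has $|\rho_{j,r}|\le\varepsilon(V|\theta_j|+2)$. Where $y_j>0$, $\theta_j=1$. Where $y_j=0$, $\dot y_j=0$, so $\theta_j=\Theta_j-\bar\rho_j$ by (10). Hence $|\theta|\le2$ and $|\rho|\le C\varepsilon$ on this interval. By (9),
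$$|v(0)|\le\bar\beta(2+V)+C\varepsilon<V.$$
By (12), $|\dot A-i\omega A|\le C\delta^{5/4}$ on $[-3L,0]$. This proves assertion 2.

Put $\Gamma_j=\Theta_j-1-\bar\rho_j$. By (10), $\dot y_j\ge\Gamma_j$, with equality where $y_j>0$. Let $L_0=\delta^{-1/8}$. For a reference time $t\in[-2L,0]$, put $\Psi_j(u)=\arg(A(t)e_j)+\omega(u-t)$, with any argument if $A(t)=0$. Then
$$\big|\Gamma_j(u)+1-|A(t)|\cos\Psi_j(u)\big|\le\delta/4\qquad\text{for }u\le0,\ |u-t|\le2L_0.\tag{17}$$

*Step 2: free capacity occurs only at the crests.* Suppose $y_j(u)>0$, with $u\le0$ and $|u-t|\le L_0$. By (17), the integral of $\Gamma_j$ over $[u-2\pi/\omega,u]$ is less than $-\delta^{5/4}$. So $y_j$ has a last zero $u_0$ in this interval, and
$$0<y_j(u)=\int_{u_0}^u\Gamma_j.$$
The mean of $|A(t)|\cos\Psi_j$ over $[u_0,u]$ therefore exceeds $1-\delta/4$. Hence $|A(t)|>1-\delta/4$, and the mean of $1-\cos\Psi_j$ is at most $2\delta$.

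On an interval of length at most $2\pi$, the mean of $1-\cos$ is at least a fixed multiple of the largest squared distance to $2\pi\mathbb Z$. We conclude that
$$|A(t)|>1-\delta/4,\qquad\operatorname{dist}(\Psi_j,2\pi\mathbb Z)\le C\sqrt\delta\quad\text{on }[u_0,u].\tag{18}$$
Thus $u-u_0\le C\sqrt\delta$ and $|\Gamma_j|\le C\delta$ on $[u_0,u]$. Also, $\{y_j>0\}$ has measure at most $C\sqrt\delta$ in each unit subinterval $E$ of $[-2L,0]$. Therefore, on $[-2L,0]$,
$$|y|\le C\delta^{3/2},\qquad|\dot y|\le C\delta,\qquad\int_Ey_j\le C\delta^2.\tag{19}$$
In particular, $|y(0)|<\delta^{5/4}$.

*Step 3: the remainder.* Given $\alpha>0$, approximate $Q_1$ within $\alpha$ in $L^1$ by a smooth kernel with compact support in $(0,\infty)$. Finitely many such kernels suffice for all $\kappa$. Integration by parts, (13) and (19) give
$$|D(0)|\le C\alpha\delta+C_\alpha\delta^{3/2}+C\varepsilon.$$
This is less than $\delta/10$ if $\alpha$, and then $\delta$, is small.

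*Step 4: damping of a large wave.* Suppose $|A(0)|=1+\delta$. Take the reference time $t=0$ and fix $T\ge\max(1,8\pi/\omega)$. For small $\delta$, $T\le L_0$.

By (17), $\dot y_j\ge\delta/2$ whenever $\operatorname{dist}(\Psi_j,2\pi\mathbb Z)\le\sqrt\delta/2$. Each complete passage through this range lasts $\sqrt\delta/\omega$ and contributes at least $\delta^2/(4\omega^2)$ to $\int y_j$. There are at least $\omega T/4\pi$ such passages in $[-T,0]$, so
$$\mathcal Y:=\frac1n\sum_j\int_{-T}^0y_j\ge\frac{T\delta^2}{16\pi\omega}.$$

Put $\tilde y=n^{-1}\sum_jy_je^{-i\Psi_j}$. By (18), $\int_{-T}^0\tilde y=(1+O(\sqrt\delta))\mathcal Y$. Multiply (12) by $e^{-i\omega u}\overline{A(0)}/|A(0)|$ and integrate over $[-T,0]$ to get
$$|A(0)|\le|A(-T)|+2\eta T+CT\varepsilon-\operatorname{Re}\int_{[0,L]}e^{-i\omega u}\Big(\int_{-T-u}^{-u}\tilde y\Big)m(du).$$
By (19), the inner integral differs from $\int_{-T}^0\tilde y$ by at most $C\delta^2\min(u+1,T)$. As $\kappa\uparrow\kappa_c$, $\int_{[0,L]}e^{-i\omega u}m(du)$ converges to the value of $m(s_0)$ at $\kappa_c$, whose real part is positive. So there is $\nu_1>0$, independent of $T$ and $\nu_0$, such that for $\kappa$ near $\kappa_c$,
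$$\frac{|A(0)|-|A(-T)|}{T\delta^2}\le2\nu_0-\nu_1+\frac CT\int\min(u+1,T)\,|m|(du)+\frac{C\varepsilon}{\delta^2}.$$
Choose $\nu_0=\min(1,\nu_1/4)$. The kernels $m$ form a compact family, so $T$ can be fixed to make the integral term at most $\nu_1/4$ for all $\kappa$. The right-hand side is then negative for small $\delta$, which contradicts $|A(-T)|\le1+\delta$. This completes assertion 1.

*Step 5: growth of a small wave.* If $|A(0)|\le3/4$, then $y=0$ on $[-L_0,0]$ by (18). By (19),
$$\int_{-1}^0|m*y^{(k_*)}|\le C\delta^2\,|m|([L_0-1,\infty))+C\varepsilon=o(\eta).$$
Thus (12) gives $|A(-1)|=e^{-\eta}|A(0)|+o(\eta)$, which proves assertion 3. □

Let $\mathcal B$ be the set of $\tau\in\mathcal K$ for which, with $\zeta=0$, the inequalities (16) are strict on $[-4L,0]$ and $|A(0)|>1/2$. This set is open and depends only on the restriction of $\tau$ to $(-\infty,0]$. Its closure does not contain $\tau^*$. Put $T_0=4L+3/\eta+1$.

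PROPOSITION 3 (Trapping and escape). *For $\kappa<\kappa_c$ close enough to $\kappa_c$:*

1. *If $\tau\in\mathcal F\cap\overline{\mathcal B}$, then $S_t\tau\in\mathcal B$ for all $t\ge T_0$.*
2. *If $0<\zeta\le\varepsilon$, $\tau\in\mathcal F^\zeta$ and $\tau=\tau^*$ on $(-\infty,0]$, then $S_t\tau\in\mathcal B$ for all large $t$.*

PROOF. In both cases (16) holds on $[-4L,0]$. By Lemma 2 and continuity, it holds strictly for all $t\ge0$.

Suppose that $|A(t_1)|\ge1/3$ for some $t_1\ge0$. Along $t_1+\mathbb N$, each step changes $|A|$ by at most $1/100$, and each step starting in $[1/3,2/3]$ increases it by at least $\eta/8$. Hence
$$|A(t)|\ge3/5\qquad\text{for }t\ge t_1+3/\eta+1.\tag{20}$$
Taking $t_1=0$ proves the first assertion.

For the second, suppose that $|A|<1/3$ at all times. Then $y\equiv0$ by Lemma 2. Since $A$ is bounded and $\eta>0$, (12) gives
$$A(t)=-\int_t^\infty e^{s_0(t-u)}\sum_rm_r*\rho_r^{(k_*)}(u)\,du.\tag{21}$$
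Together with (10) and (13), this yields $\|\theta\|_\infty\le C\|\rho\|_\infty/\eta$. The function $\rho'=\rho-\zeta\chi=\varepsilon\theta(v+\zeta\chi)$ therefore satisfies
$$\|\rho'\|_\infty\le C\eta^2(\zeta+\|\rho'\|_\infty),$$
so $\|\rho'\|_\infty\le C\eta^2\zeta$. But $A(0)=0$, and (21) becomes
$$0=\frac\zeta n\,m_1(s_0)\int_0^{\pi/\omega}e^{-s_0u}\,du+O(\eta\zeta).$$
The coefficient of $\zeta$ in the first term has a nonzero limit as $\kappa\uparrow\kappa_c$. This is a contradiction for $\kappa$ near $\kappa_c$, uniformly in $\zeta$.

So (20) holds for some $t_1$. By the expansion over routes, the effect of the excess arrivals on (2) tends to $0$ as $t\to\infty$. Every limit point of $S_t\tau$ thus belongs to $\mathcal F$ and, with $\zeta=0$, satisfies (16) and $|A|\ge3/5$ at all times. By Lemma 2 it belongs to $\mathcal B$. The assertion follows because $\mathcal B$ is open and $\mathcal K$ is compact. □

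**6. The stationary regime.** Fix $\kappa$ as in Proposition 3. The ring (4) is now completely specified.

6.1. *The equilibrium point is avoided.* A larger network is called an *extension* of the ring if the ring capacities and classes 1 and 2 are unchanged, and only one further class, class 3, visits the ring.

PROPOSITION 4. *There are an open neighborhood $\mathcal V$ of $\tau^*$ in $\mathcal K$ and $b>0$ such that*
$$\mathbb P(\tau^N\in\mathcal V)\le e^{-bN}\qquad\text{for large }N.$$
*With the same $\mathcal V$, this holds for the ring components of $\tau^N$ in any extension, provided that the arrival rates of class 3 are below a threshold determined by its routing and dwell time density.*

PROOF. The set $\overline{\mathcal B}\setminus S_{T_0}^{-1}\mathcal B$ is closed, and is disjoint from $\mathcal F$ by Proposition 3. Stationarity and Corollary 1 give $b_0>0$ such that
$$\mathbb P(\tau^N\notin\mathcal B,\ S_{T_0}\tau^N\in\mathcal B)=\mathbb P(\tau^N\in\mathcal B,\ S_{T_0}\tau^N\notin\mathcal B)\le e^{-b_0N}.\tag{22}$$

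Let $\mathbb Q$ be the law of the network with excess arrivals of size $\zeta$. The Poisson likelihood ratio satisfies $\mathbb E[(d\mathbb Q/d\mathbb P)^2]\le e^{C\zeta^2N}$. Fix $\zeta\in(0,\varepsilon]$ with $C\zeta^2\le b_0/2$.

The open sets $\mathcal O_k=\bigcup_{l=1}^kS_{lT_0}^{-1}\mathcal B$ increase with $k$. By Proposition 3 they cover the compact set of paths in $\mathcal F^\zeta$ that equal $\tau^*$ on $(-\infty,0]$, so one of them, $\mathcal O_k$, contains it. By compactness again, $\tau^*$ has an open neighborhood $\mathcal V$, depending only on the restriction to $(-\infty,0]$, such that
$$\mathcal V\cap\mathcal B=\varnothing,\qquad\overline{\mathcal V}\cap\mathcal F^\zeta\subset\mathcal O_k.$$
Since $\mathbb P$ and $\mathbb Q$ agree before time $0$,
$$\mathbb P(\tau^N\in\mathcal V)\le\mathbb Q(\tau^N\in\mathcal O_k\setminus\mathcal B)+\mathbb Q(\tau^N\in\overline{\mathcal V}\setminus\mathcal O_k).$$
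By (22) and stationarity, $\mathbb P(\tau^N\in\mathcal O_k\setminus\mathcal B)\le ke^{-b_0N}$. The Cauchy–Schwarz inequality then bounds the first term by $\sqrt k\,e^{-b_0N/4}$. The second is exponentially small by Corollary 1, applied under $\mathbb Q$.

Now consider an extension. Proposition 1 applies to classes 1 and 2 with unchanged constants. The function $J$ of the original ring, evaluated at the ring components of $\tau^N$, is therefore at most a negligible term plus
$$\frac1N\sum_{j\in\mathbb Z/n\mathbb Z}\int e^{-|t|}X^N_{j,3}(t)\,dt\le Ce^{-T}+\frac{2\mathcal N_T}N.$$
Here $\mathcal N_T$ is the Poisson number of potential sojourns of class 3 that meet $[-T,T]$. Given $\alpha>0$, take $T$ large and then the arrival rates of class 3 small. The right-hand side then exceeds $\alpha$ with probability at most $e^{-N}$, under both $\mathbb P$ and $\mathbb Q$. The two applications of Corollary 1 thus remain valid, with exponents that do not depend on the extension. Hence $\zeta$ and $\mathcal V$ can be chosen independently of it. □

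THEOREM 1 (Nonconvergence to the equilibrium point). *Let $g$ and $h$ be densities on $(0,\infty)$ with mean $1$, with $g$ not exponential, and let $\alpha>0$. There is a rotation-invariant ring network with two classes, of shapes $g$ and $h$, such that $x^*_{j,2}\le\alpha c_j$ and, for some $T,\nu,b>0$ and all large $N$,*
$$\mathbb P\Big(\sup_{|t|\le T}\big|X^N(t)/N-x^*\big|\le\nu\Big)\le e^{-bN}$$
*in the stationary regime. No subsequence of $X^N(0)/N$ converges in distribution to $x^*$.*

*If $\int_0^\infty\sin(\omega_1u)g(u)\,du<0$ for some $\omega_1>0$, the network can be chosen so that class 1 customers never move.*

PROOF. Use the ring above with $w\le\alpha$, and with $P_1=0$ for the last assertion.

If $x[\tau]\equiv x^*$, then $\bar F_r*z_r=0$. Since $(1+s)(1-\hat f_r(s))/s$ is invertible in $\mathcal W$, this gives $z_r=0$, and then $\tau=\tau^*$ by (9). By compactness of $\mathcal K\setminus\mathcal V$, there are $T$ and $\nu$ such that $\sup_{|t|\le T}|x[\tau](t)-x^*|\le2\nu$ implies $\tau\in\mathcal V$. The estimate follows from Propositions 1 and 4.

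Suppose that $X^N(0)/N\to x^*$ along a subsequence. By Proposition 1 and stationarity, every limit $\tau$ of $\tau^N$ along it satisfies $x[\tau]\equiv x^*$ almost surely. Then $\tau=\tau^*$, which contradicts Proposition 4. □

REMARK. For the Erlang density with three phases, $\hat g(i\omega)=(1+i\omega/3)^{-3}$ has positive imaginary part when $\omega>3\sqrt3$, so the last assertion applies. Without class 2, the network would then consist of independent Erlang loss systems, which are insensitive.

The proof does not identify the limits of the stationary distributions. In particular, it does not show that they are carried by $\mathcal B$.

6.2. *Blocking probabilities.* The wave of Section 5 has a small amplitude. Three further classes turn any persistent departure from equilibrium into an error of nearly the largest possible size.

THEOREM 2 (Failure of the fixed point). *Let $g$ and $h$ be as in Theorem 1, and let $0<\alpha<1$. There is a network with five classes, one of shape $g$ and four of shape $h$, containing nodes $\star$ and $\circ$ such that*
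$$1-\tau^*_\star=0,\qquad\liminf_{N\to\infty}B^N_\star\ge1-\alpha,$$
$$1-\tau^*_\circ>1-\alpha,\qquad\lim_{N\to\infty}B^N_\circ=0.$$

PROOF. Write $\bar\tau=1/(1+\varepsilon)$ for the equilibrium acceptance probability of the original ring.

*Step 1: the acceptance probability repeatedly exceeds $\bar\tau$.* Suppose that a fluid path of the ring satisfies $\tau_j\le\bar\tau$ almost everywhere for every $j$. Then all nodes are always full. By monotonicity, $x_{j,r}[\tau]\le x^*_{j,r}$, so $x[\tau]\equiv x^*$. As in the proof of Theorem 1, $\tau=\tau^*$.

Let $\mathcal G_\nu$ be the set of paths on the ring with $J(S_t\tau)\le\nu$ and $S_t\tau\notin\mathcal V$ for all $t$. These sets are compact and shift invariant, and they decrease to $\mathcal G_0$ as $\nu\downarrow0$. By the preceding paragraph, each $\tau\in\mathcal G_0$ satisfies $\int\varphi\tau_j>\bar\tau$ for some node $j$ and some compactly supported probability density $\varphi$.

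By compactness there are $\nu,\nu_2,T>0$ and finitely many such densities, supported in $[-T,T]$, with
$$\max_{j,\varphi}\int\varphi\tau_j>\bar\tau+3\nu_2\qquad\text{on }\mathcal G_\nu.$$

Let class 3 have shape $h$. The probability density $\psi=\gamma_3\bar F_3*f_3$ is an approximate identity as $\gamma_3\to\infty$. Fix $\gamma_3$ so large that replacing $\tau_j$ by $\psi*\tau_j$ changes each of these integrals by at most $\nu_2$, uniformly in $\tau$. For $\tau\in\mathcal G_\nu$, every interval of length $2T$ then contains a time $t$ with
$$\psi*\tau_j(t)>\bar\tau+2\nu_2\qquad\text{for some }j.\tag{23}$$

*Step 2: detecting the excess.* For each node $j$ of the ring, add a node $j'$. Class 3 arrives at each $j$ at rate $\lambda_3N$, moves to $j'$, and exits. Fix $\lambda_3>0$ so small that Proposition 4 applies and $2n\lambda_3/\gamma_3\le\nu$. Set
$$c_{j'}=(\bar\tau+\nu_2)\lambda_3/\gamma_3.$$

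The remaining classes will not visit the ring. Whatever their parameters, let $\tau$ be a subsequential limit of $\tau^N$ in the enlarged network. It is a stationary fluid path of that network. Its ring components belong almost surely to $\mathcal G_\nu$. Indeed, the bound on $J$ follows from $x_{j,3}\le\lambda_3/\gamma_3$. Proposition 4 excludes $\mathcal V$ for all rational shifts, and hence for all shifts because $\mathcal V$ is open.

At a time satisfying (23), the constraint
$$\lambda_3\,\bar F_3*\big(\tau_{j'}\,(f_3*\tau_j)\big)\le c_{j'}$$
forces $\gamma_3\bar F_3*(1-\tau_{j'})(t)\ge\nu_2$. Discarding a tail of $\gamma_3\bar F_3$ of mass at most $\nu_2/2$, we obtain $T_1$ such that
$$\sum_j\int_E(1-\tau_{j'})\ge\frac{\nu_2}{2\gamma_3}\qquad\text{for every interval $E$ of length }T_1.\tag{24}$$

*Step 3: accumulating the losses.* Class 4 has dwell time density $h$ and arrives at each $j'$ at rate $\lambda_4N/n$. After each stay at a primed node it goes to $\circ$ with probability $p$. Otherwise it goes to another primed node, chosen uniformly. It exits after $\circ$.

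Reading routes backward in (2), the fluid rate of its requests to $\circ$ at time $t$ is
$$\lambda_4\,p\sum_{k\ge1}(1-p)^{k-1}\,\mathbf E\prod_{l=1}^k\tau_{W_l}(t-U_l).\tag{25}$$
Here $W$ is the stationary simple random walk on the complete graph of primed nodes, and $(U_l)$ is an independent renewal process with interarrival density $h$. The expectation $\mathbf E$ is over $W$ and $U$ only.

The function $h*h$ is lower semicontinuous and not zero, so it has a positive lower bound on some interval. Hence, for some $k_0\ge3$, the density $h^{*k_0}$ has a positive lower bound on an interval of length $T_1$. Since $n\ge3$, all $k_0$-step transition probabilities of $W$ are positive.

By (24), every $k_0$th factor in (25) therefore has conditional expectation at most $1-\nu_3$, given the walk and the renewal process up to $k_0$ steps earlier. The constant $\nu_3>0$ is deterministic and does not depend on $p$ or $\lambda_4$. Thus (25) is at most $\lambda_4pk_0/\nu_3$.

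Fix $p\in(0,1)$ with $pk_0/\nu_3\le\alpha/3$. Then fix $\lambda_4>0$ with
$$\lambda_4/(np)\le\nu_2\lambda_3/\gamma_3.\tag{26}$$

*Step 4: the true blocking probabilities.* Class 5 has dwell time density $h$, arrives at $\circ$ at rate $\lambda_5N$, moves to $\star$, and exits. Set
$$\lambda_5=\alpha\lambda_4/3,\qquad c_\circ=\alpha\lambda_4,\qquad c_\star=\alpha\lambda_5.$$
The fluid occupancy of $\circ$ is at most $2\alpha\lambda_4/3<c_\circ$, so $\tau_\circ\equiv1$. The constraint at $\star$ then reads $\bar F_5*\tau_\star\le\alpha$. By stationarity, $\mathbb E\int_0^1\tau_\star\le\alpha$. These conclusions hold for every subsequential limit, and $1-B_j^N=\mathbb E\int_0^1\tau^N_j$. This proves both assertions about $B^N$.

*Step 5: the predicted blocking probabilities.* By uniqueness, it suffices to exhibit a solution of (1) for the enlarged network.

On the ring, take the common acceptance probability that fills the nodes. It is smaller than $\bar\tau$, since class 3 adds load. Take $\tau^*_{j'}=1$. The load at $j'$ is then at most $\bar\tau\lambda_3/\gamma_3+\lambda_4/(np)$, which is at most $c_{j'}$ by (26). All of class 4 now reaches $\circ$, so
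$$\tau^*_\circ=c_\circ/(\lambda_4+\lambda_5)<\alpha.$$
The load offered to $\star$ is $\lambda_5\tau^*_\circ<c_\star$, so $\tau_\star^*=1$. □

REMARK. Requests reach $\star$ at mean rate $N\lambda_5(1-B^N_\circ)$. By Little's formula they are admitted at mean rate at most $Nc_\star$. So the proportion of handoffs rejected at $\star$ is also asymptotically at least $1-\alpha$.

## APPENDIX

The following result is the only place where $g$ is required to be nonexponential. For the exponential density, the function (5) is $Z(s,\mu)=s+1-\mu$, which has positive real part when $s\in\mathbb C_+$ and $|\mu|<1$.

The identity $\operatorname{Re}\hat g=|\hat g|^2$ in the proof says that the absolute difference of two independent variables with density $g$ again has density $g$. That this characterizes the exponential density is due to Puri and Rubin [9]. A short argument is included.

PROPOSITION A.1. *Let $g$ be a nonexponential density with mean $1$. There are $\beta\in[0,1)$, $\omega_0>0$ and $\phi\in2\pi(\mathbb Q\setminus\mathbb Z)$ such that the numbers $Z_k=Z(ik\omega_0,\beta e^{ik\phi})$ satisfy:*

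1. $\operatorname{Re}Z_1<0$.
2. *$\operatorname{Re}(Z_k^2)<0$ for every $k\ge1$ with $\operatorname{Re}Z_k<0$.*

*If $\int_0^\infty\sin(\omega_1u)g(u)\,du<0$ for some $\omega_1>0$, one can take $\beta=0$.*

PROOF. For $\omega>0$ and $|\mu|\le1$, the argument of $Z(i\omega,\mu)$ is $\pi/2+\vartheta$, where
$$\vartheta=\arg(1-\mu\hat g(i\omega))-\arg(1-\hat g(i\omega))\in(-\pi,\pi).$$
Thus $\operatorname{Re}Z<0$ exactly when $\vartheta>0$. The maximum of $\vartheta$ over $|\mu|=\beta$ is
$$\Xi(\beta,\omega)=\arcsin(\beta|\hat g(i\omega)|)-\arg(1-\hat g(i\omega)).$$
Taking $\mu=1$ shows that $\Xi(1,\omega)\ge0$.

Suppose that $\Xi(1,\omega)=0$ for all $\omega>0$. Then $\phi=0$ maximizes $\arg(1-e^{i\phi}\hat g(i\omega))$. Differentiation gives $\operatorname{Re}[\hat g/(1-\hat g)]=0$, that is, $\operatorname{Re}\hat g=|\hat g|^2$. So $1-2\hat g$ has modulus $1$ on the imaginary axis and at infinity. It is analytic in the open half-plane and continuous on $\mathbb C_+\cup\{\infty\}$, and is therefore a finite Blaschke product.

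Its degree is the number of boundary points at which it equals $-1$, and $s=0$ is the only one. Hence $\hat g$ is a Möbius function. The values $\hat g(\infty)=0$, $\hat g(0)=1$ and $\hat g'(0)=-1$ give $\hat g(s)=1/(1+s)$, contrary to the hypothesis.

By continuity, $\Xi(\beta,\omega_1)>0$ for some $\omega_1>0$ and $\beta<1$. Under the last assumption of the proposition, $\operatorname{Im}(1-\hat g(i\omega_1))<0$, so this holds with $\beta=0$.

Put $\xi=\min(\Xi(\beta,\omega_1),\pi/8)$. Since $\Xi(\beta,\omega)\to0$ as $\omega\to\infty$, there is a largest $\omega_0$ with $\Xi(\beta,\omega_0)\ge\xi$. Then $\Xi(\beta,\omega_0)=\xi>0$, and $\Xi(\beta,\omega)\le\pi/8$ for all $\omega\ge\omega_0$.

The set of $\phi$ with $\operatorname{Re}Z_1<0$ is open and nonempty, so it meets $2\pi(\mathbb Q\setminus\mathbb Z)$. Finally, if $k\ge1$ and $\operatorname{Re}Z_k<0$, then $\arg Z_k\in(\pi/2,5\pi/8]$, and so $\operatorname{Re}(Z_k^2)<0$. □
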